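# Sharp Error Bounds and the Exact Strong Consistency Rate for Nearest Neighbor Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a nonasymptotic bound with a sharp leading exponent for the nearest neighbor Kaplan-Meier estimator in metric spaces. It strengthens the main theorem of Chen (2019) and needs neither densities nor smooth censoring. A lower bound for every atomless feature distribution shows that the resulting sample complexity is optimal among all estimators, including its dependence on the amount of censoring. We then show that the best possible strong consistency rate is $(\log\log n/n)^{\alpha/(2\alpha+d)}$ and find its exact minimax constant. The nearest neighbor estimator attains this rate, even with a data-driven number of neighbors. An average of Kaplan-Meier curves over shells of neighbors attains the constant.

## 1. Introduction

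A clinician who wants a prognosis for a new patient can look up what happened to similar patients. Many of those records will be censored, since follow-up often ends while the patient is alive. Beran (1981) turned this lookup into an estimator of the conditional survival function $S(t|x)=\mathbb P(T>t\mid X=x)$. His estimator is the Kaplan-Meier curve (Kaplan & Meier, 1958) of the subjects whose feature vectors are near $x$.

Chen (2019) analyzed the $k$ nearest neighbor ($k$-NN) and kernel versions in separable metric spaces. He assumes that the survival and censoring densities are both $\alpha$-Hölder in the features, and that each subject is still at risk at a horizon $\tau$ with probability at least $\theta$. Suppose balls of radius $r$ have mass of order $r^d$. His main theorem then guarantees error $\varepsilon$ with probability $1-\gamma$ once the sample size is of order
$$\theta^{-4-2d/\alpha}\,\varepsilon^{-2-d/\alpha}\log\frac1{\varepsilon\gamma}.$$
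It gives the almost sure rate $(\log n/n)^{\alpha/(2\alpha+d)}$. In $n$, this is within a logarithm of the uncensored lower bound of Chagny & Roche (2014).

Several other finite-sample results are related. Dabrowska (1989) and Ausset et al. (2019) treat Euclidean kernel estimators. Bladt et al. (2026) adapt Dabrowska's inequality to non-identically distributed subjects. They obtain rates with a $\log n$ factor for isotonic estimators on an interval, without smoothness of the censoring. For i.i.d. subjects without features, the inequality of Bitouzé et al. (1999) gives the leading exponent $2n\theta^2\varepsilon^2$, and Cui & Papanicolaou (2026) give a variance-adaptive bound at a fixed time. To our knowledge, none of this work determines the cost of censoring for local estimation, or the best almost sure rate.

In this paper, we answer both questions. Under Chen's assumptions, we reduce the sufficient sample size to order
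$$\theta^{-1}\varepsilon^{-2-d/\alpha}\log\frac1\gamma .$$
The censoring distribution may depend on the features in an arbitrary measurable way. If only the survival *function* is Hölder at $x$, the Hölder constant gets multiplied by a factor of order $\log(e/\theta)$. We prove that no estimator can improve either sample size. In particular, this logarithm is a cost of the problem itself.

We also identify the optimal strong consistency rate and its constant. Several ingredients have precedents without censoring. Horváth & Yandell (1988) prove laws of the iterated logarithm for conditional empirical processes, and minimax forms of that law go back to Korostelev (1987). Our shell weights follow the optimal recovery profile of Korostelev (1993, 1996) and Donoho (1994). Our contribution is the matching pair of bounds for entire survival curves, in metric spaces and under unknown feature-dependent censoring.

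## 2. Model and Nonparametric Estimators

**Model.** The triples $(X_i,T_i,C_i)$, $i\ge1$, are i.i.d. Feature vectors have distribution $\mathbb P_X$ on a metric space $(\mathcal X,\rho)$. The survival time $T_i\ge0$ and censoring time $C_i\ge0$ are independent given $X_i$. For $i\le n$ we observe $X_i$, $Y_i=T_i\wedge C_i$, and $\delta_i=\mathbf 1\{T_i\le C_i\}$.

Fix a test point $x$ in the support of $\mathbb P_X$. We write $S=S(\cdot|x)$, let $\mathcal B_r$ be the closed ball of radius $r$ about $x$, and set $\|f\|=\sup_{t\in[0,\tau]}|f(t)|$. Subjects are ranked by distance to $x$. Ties are broken by i.i.d. uniform labels, drawn once per subject.

**Estimators.** Weights $w_i\ge0$ define the Kaplan-Meier curve
$$\widehat S_w(t)=\prod_{u\le t}\Big(1-\frac{\sum_iw_i\delta_i\mathbf 1\{Y_i=u\}}{\sum_iw_i\mathbf 1\{Y_i\ge u\}}\Big),$$
where $u$ runs over the distinct values $Y_i$ with $w_i\delta_i>0$.

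*$k$-NN estimator.* For $\widehat S^{k\text{-NN}}$, the $k$ nearest subjects get weight 1 and the others get weight 0.

*Kernel estimator.* For $\widehat S^{K,h}$, we take $w_i=K(\rho(x,X_i)/h)$.

*Shell estimator.* The $m$-th *shell* of size $k$ consists of the subjects ranked $(m-1)k+1,\dots,mk$. Let $\widehat S_m$ be its unweighted Kaplan-Meier curve. For a probability vector $(a_1,\dots,a_M)$, set $\widehat S^{\rm shell}=\sum_ma_m\widehat S_m$. The case $M=1$ is the $k$-NN estimator. Averaging groupwise Kaplan-Meier curves is a familiar device (e.g., El Barmi & Mukerjee, 2005). Here it prevents censoring from shifting weight between near and far subjects.

## 3. Theoretical Guarantees

We always assume B1, B2, and one of B3 and B4. Below, $x'$ ranges over the support of $\mathbb P_X$, and $\tau,\lambda,\alpha>0$.

- **B1.** $(\mathcal X,\rho)$ is separable and $\mathbb P_X$ is a Borel probability measure.
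- **B2.** $\mathbb P(C\ge\tau\mid X=x')\ge\theta$, where $\theta\in(0,1]$.
- **B3.** $\|S(\cdot|x')-S\|\le\lambda\rho(x,x')^\alpha$.
- **B4.** There is a measure $\nu$ on $[0,\tau]$ of mass at most $\lambda$ such that, for all Borel $A\subseteq[0,\tau]$,
$$|\mathbb P(T\in A\mid X=x')-\mathbb P(T\in A\mid X=x)|\le\nu(A)\rho(x,x')^\alpha .$$

Assumption B4 implies B3. The results depend on the effective Hölder constant
$$L:=\begin{cases}\lambda\,\big(1+2\log(2/\theta)\big)&\text{under B3},\\ \lambda&\text{under B4}.\end{cases}$$

Chen's Assumptions A1–A4 include B1, continuous times, and $\mathbb P(Y>\tau\mid X=x')\ge\theta$ with $\theta\le1/2$. They also require Hölder survival and censoring densities, with constants $\lambda_T$ and $\lambda_C$. They therefore imply B1, B2, and B4 with $L=\lambda_T\tau$. All proofs are in the appendices.

### $k$-NN estimator results

**Theorem 3.1 ($k$-NN pointwise bound).** *For $\varepsilon\in(0,1)$, $h>0$, and $1\le k\le n\mathbb P_X(\mathcal B_h)/2$,*
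$$\mathbb P\big(\|\widehat S^{k\text{-NN}}-S\|>\varepsilon\big)\le e^{-k\theta/8}+e^{-n\mathbb P_X(\mathcal B_h)/8}+\exp\bigg(-\frac{2k\theta\big(\varepsilon-Lh^\alpha-16/\sqrt{k\theta}\big)_+^2}{1+16\varepsilon}\bigg).\tag{1}$$

The three terms account for the following failures:

1. Fewer than $k\theta/2$ of the neighbors have censoring times of at least $\tau$.
2. Some neighbor lies outside $\mathcal B_h$.
3. The estimate deviates by much more than its bias bound $Lh^\alpha$ plus its mean fluctuation bound $16/\sqrt{k\theta}$.

**Comparison with Chen's bound.** Theorem 3.1 of Chen (2019) uses a radius $h^*$ that satisfies $\lambda_T\tau(h^*)^\alpha\le\varepsilon\theta^2/36$. It has the same first two terms as (1), followed by
$$2e^{-k\varepsilon^2\theta^4/648}+\frac8\varepsilon e^{-k\varepsilon^2\theta^2/162}.$$
That bound is below 1 only if $k\theta\varepsilon^2>3593$. In that case the last term of (1), at $h=h^*$, is at most $e^{-k\theta\varepsilon^2/17}$. Thus (1) implies Chen's theorem.

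The leading constant 2 in (1) cannot be increased. In the model $P_0$ of Appendix C, $\widehat S^{k\text{-NN}}(\tau)$ is the mean of a $\mathrm{Binomial}(k,\theta)$ number of fair coins. It is asymptotically normal with variance $1/(4k\theta)$.

**Optimality.** Each term of (1) is at most $\gamma/3$ when
$$k\ge\frac{\max\{4096,\,34\log(3/\gamma)\}}{\theta\varepsilon^2},\qquad n\ge\frac{2k}{\mathbb P_X(\mathcal B_h)},\qquad h=\Big(\frac\varepsilon{4L}\Big)^{1/\alpha}.\tag{2}$$
The next theorem is a converse. It applies even to estimators that know $\mathbb P_X,\theta,\lambda$, and $\alpha$.

**Theorem 3.2 (Sample size lower bound).** *Fix $\mathbb P_X$ satisfying B1, and let $0<\varepsilon\le1/40$ and $0<\gamma<1/4$. Suppose an estimator has $\mathbb P(\|\widehat S-S\|>\varepsilon)\le\gamma$ in every model with feature distribution $\mathbb P_X$ that satisfies B2 and B4. Then*
$$n\ge\frac{\log(1/(4\gamma))}{100\,\theta\varepsilon^2\,\mathbb P_X(\mathcal B_h)},\qquad h=\Big(\frac{70\varepsilon}L\Big)^{1/\alpha}.\tag{3}$$
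*If $\mathbb P_X$ is atomless, the same statement holds with B3 in place of B4, and with the corresponding $L$.*

For $\gamma\le1/8$, conditions (2) and (3) differ only in universal constants. Suppose that $\mathbb P_X(\mathcal B_r)\asymp pr^d$ at the radii involved. The minimax sample size is then of order
$$\frac{L^{d/\alpha}\log(1/\gamma)}{p\,\theta\,\varepsilon^{2+d/\alpha}},$$
and the $k$-NN estimator attains it in both smoothness classes.

### Strong consistency results

For $p,d>0$ and $n\ge3$, define $\ell_n=\log\log n$ and
$$\psi_n=\Big(\frac{L^{d/\alpha}\,\ell_n}{p\,\theta\,n}\Big)^{\frac\alpha{2\alpha+d}},\qquad c_*=\Big(\frac{(\alpha+d)(2\alpha+d)}{4\alpha^2}\Big)^{\frac\alpha{2\alpha+d}}.$$

**Theorem 3.3 (Exact strong consistency rate).** *In (a) and (b), suppose $\liminf_{r\downarrow0}\mathbb P_X(\mathcal B_r)/r^d\ge p$.*

*(a) With $k_n=\lceil\ell_n/(\theta\psi_n^2)\rceil$, almost surely*
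$$\limsup_{n\to\infty}\|\widehat S^{k_n\text{-NN}}-S\|/\psi_n\le1+1/\sqrt2 .$$

*(b) Use $M_n=1+\lceil\ell_n^{1/4}\rceil$ shells of size $k_n=\lceil c_*^{d/\alpha}\ell_n/(\theta\psi_n^2M_n)\rceil$, with $a_m\propto1-(m/M_n)^{\alpha/d}$. Then almost surely*
$$\limsup_{n\to\infty}\|\widehat S^{\rm shell}-S\|/\psi_n\le c_* .$$

*(c) Suppose $\limsup_{r\downarrow0}\mathbb P_X(\mathcal B_r)/r^d\le p$, and take $L=\lambda$. Let $0<c<c_*$, and let $(\widehat S_n)$ be any sequence of estimators. There is a single model with feature distribution $\mathbb P_X$, satisfying B2 and B4, in which almost surely*
$$\limsup_{n\to\infty}|\widehat S_n(\tau)-S(\tau)|/\psi_n\ge c .$$

So when $\mathbb P_X(\mathcal B_r)\sim pr^d$, the best almost sure guarantee under B2 and B4 is exactly $c_*\psi_n$. For $\alpha\le1$, the models in (c) also satisfy Chen's A1–A4, with $\theta/4$ in place of $\theta$. Hence the $\log n$ in his Corollary 3.1 can be replaced by $\log\log n$, and by nothing of smaller order.

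**Choosing $k$ from the data.** Chen's conclusion suggests carrying adaptive choices of $k$ over to survival analysis. We use the rule of Goldenshluger & Lepski (2011). Let $R_k$ count the subjects with $Y_i\ge\tau$ among the $k$ nearest, and put $\mathrm{pen}(k)=2\sqrt{\ell_n/R_k}$. The candidates are the $k\in[(\log n)^2,n]$ with $R_k\ge1$. Let $\widehat k$ be a candidate minimizing
$$\mathrm{crit}(k)=2\,\mathrm{pen}(k)+\max_{\text{candidates }k'\le k}\big(\|\widehat S^{k\text{-NN}}-\widehat S^{k'\text{-NN}}\|-2\,\mathrm{pen}(k')\big)_+ .$$
Set $\widehat k=n$ if there are no candidates. The rule uses none of $\alpha,d,\lambda,p,\theta$.

**Theorem 3.4 (Adaptation).** *In the setting of Theorem 3.3(a), suppose also that $\mathbb P(Y\ge\tau\mid X=x')\ge\theta$ for all $x'$. Then almost surely*
$$\limsup_{n\to\infty}\|\widehat S^{\widehat k\text{-NN}}-S\|/\psi_n\le15 .$$

### Kernel estimator results

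**Theorem 3.5 (Kernel pointwise bound).** *Let $K:\mathbb R_+\to[0,1]$ be measurable and vanish on $(1,\infty)$. Suppose $\mu_h:=\mathbb EK(\rho(x,X)/h)>0$. Then (1) holds for $\widehat S^{K,h}$, with $k$ replaced by $n\mu_h/2$ and $\mathbb P_X(\mathcal B_h)$ replaced by $\mu_h$.*

Chen's kernel bound has the fourth power of $K(1)/K(0)$ in an exponent. Theorem 3.5 needs no lower bound on $K$, so it applies directly to triangle and Epanechnikov kernels.

### Distributions satisfying the assumptions

Both examples allow any censoring that satisfies B2.

**Example 3.1 (Discrete time).** Let $T$ be integer valued, with $\mathbb P(T=t\mid X=\cdot)$ Hölder at $x$ with constant $\lambda_t$. Then B4 holds with $\nu(\{t\})=\lambda_t$.

**Example 3.2 (Location model).** Let $T=m(X)+U$, where $m\ge0$ is Hölder at $x$ with constant $\lambda$, and $U$ is independent and uniform on $[0,1]$. Then B3 holds, although the density of $T$ is generally discontinuous in the features.

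## 4. Conclusions

Censoring reduces the effective number of neighbors from $k$ to $k\theta$. When only the survival function is smooth, it also multiplies the bias by order $\log(e/\theta)$. Beran's estimator pays these two costs, and in the worst case every estimator must.

Our results concern a fixed test point, and two questions remain. We know the exact strong consistency constant under B4, but only an upper bound under B3. Also, the lower bound under B3 uses distributions that vary rapidly away from $x$. The factor $\log(e/\theta)$ may be avoidable in regular spaces when the Hölder condition holds between all pairs of points.

## A. Analysis Outline

We condition on the *design*, meaning all features, tie-breaking labels, and censoring times, including the unobserved ones. Write $\mathbb E_*$, $\mathbb P_*$, and $\mathrm{Var}_*$ for conditional quantities. Given the design, the $T_i$ are independent with CDFs $F_i=1-S(\cdot|X_i)$. Put $F=1-S$.

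Let the weights $w_i\in[0,1]$ depend only on the features and labels. Define
$$W(u)=\sum_iw_i\mathbf 1\{C_i\ge u\},\qquad W=W(\tau),\qquad\pi_i(u)=\frac{w_i\mathbf 1\{C_i\ge u\}}{W(u)} .$$
If $W>0$, then $\pi(u)$ is a probability vector for each $u\le\tau$. For $0\le s\le t\le\tau$, let
$$\widetilde F_s(t)=\sum_i\xi_i,\qquad\xi_i=\mathbf 1\{T_i\le t\}\,\pi_i(T_i\vee s).$$
This is an inverse-censoring-weighted CDF built from the subjects with $C_i\ge s$, and its summands are conditionally independent.

The key step is that $1-\widehat S_w(t)$ is exactly a convex combination of the $\widetilde F_s(t)$. We therefore need only study linear statistics, with no Taylor remainder. The identity is related to the Duhamel equation (Gill & Johansen, 1990) and to the weighted-average form of the Kaplan-Meier estimator (Satten & Datta, 2001).

We use the following standard results (see Boucheron et al., 2013; Tsybakov, 2009). Throughout, $\sigma_i$ are independent random signs.

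- **Chernoff.** Let $N$ be a sum of independent $[0,1]$ variables. If $\mathbb EN\ge\mu$, then $\mathbb P(N\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}$ for $\eta\in(0,1)$, and $\mathbb Ee^{-cN}\le e^{-\mu(1-e^{-c})}$ for $c\ge0$. If $\mathbb EN\le\mu$, then $\mathbb P(N\ge2\mu)\le e^{-\mu/3}$.
- **Symmetrization.** For independent processes $\zeta_i$, we have $\mathbb E\sup|\sum_i(\zeta_i-\mathbb E\zeta_i)|\le2\,\mathbb E\sup|\sum_i\sigma_i\zeta_i|$.
- **VC bound.** For $N$ fixed points $z_i\in\mathbb R^4$, we have $\mathbb E\max_B|\sum_{z_i\in B}\sigma_i|\le C_0\sqrt N$. The maximum is over axis-parallel boxes, and $C_0$ is universal.
- **Bretagnolle-Huber.** The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **Klein & Rio (2005, Theorem 1.1).** Let $Z=\sup_f\sum_if_i(T_i)$ over a countable class, with the $T_i$ independent. Suppose each summand is centered and bounded by $U$ in absolute value, and each sum has variance at most $V$. Then for $z>0$,
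$$\mathbb P(Z\ge\mathbb EZ+z)\le\exp\Big(-\frac{z^2}{2V+4U\mathbb EZ+3Uz}\Big).\tag{4}$$

Given the design, $\widetilde F_s(t)$ has finitely many forms as $s$ varies and is right-continuous in $t$. Our suprema are therefore countable ones. Absolute values are handled in (4) by including both signs in the class.

## B. Proof of Theorems 3.1 and 3.5

We state four lemmas and deduce the theorems. The lemmas are proved in Sections B.1–B.4. In all four, assume that $w_i=0$ whenever $X_i\notin\mathcal B_h$, and that $W\ge\theta W(0)/2>0$. Set $b=Lh^\alpha$.

**Lemma B.1.** *For $t\le\tau$, the value $1-\widehat S_w(t)$ lies in the convex hull of $\{\widetilde F_s(t):0\le s\le t\}$.*

**Lemma B.2.** *For $s\le t\le\tau$, we have $|\mathbb E_*\widetilde F_s(t)-F(t)|\le b$.*

**Lemma B.3.** *For $s\le t\le\tau$, we have $\mathrm{Var}_*\widetilde F_s(t)\le\min\{\frac12,\frac14+4b\}/W$.*

**Lemma B.4.** *The variable $Z=\sup_{s\le t\le\tau}|\widetilde F_s(t)-\mathbb E_*\widetilde F_s(t)|$ satisfies $\mathbb E_*Z\le8\sqrt{2/W}$.*

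Condition first on the features and labels. Suppose that the weights vanish outside $\mathcal B_h$ and that $\sum_iw_i\ge k>0$. We claim that the conditional probability of $\|\widehat S_w-S\|>\varepsilon$ is at most the sum of the first and third terms of (1).

Both terms are nonincreasing in $k$, so we may take $k=W(0)$. Put $a=16/\sqrt{k\theta}$ and $u=\varepsilon-a-b$. The claim is trivial unless $u>0$.

By B2, $W$ is a sum of independent $[0,1]$ variables with mean at least $k\theta$. Hence $W<k\theta/2$ has probability at most $e^{-k\theta/8}$. For any design with $W\ge k\theta/2$, the lemmas give $\|\widehat S_w-S\|\le b+Z$ and $\mathbb E_*Z\le a$. Inequality (4) with $U=1/W$ yields
$$\mathbb P_*(Z>a+u)\le e^{-cW},\qquad c=\frac{2u^2}{1+16b+8a+6u}.$$
Averaging over the censoring times gives at most $e^{-k\theta(1-e^{-c})}$. Since $u<1$,
$$1-e^{-c}\ge\frac c{1+c}\ge\frac{2u^2}{1+16b+8a+8u}\ge\frac{2u^2}{1+16\varepsilon}.$$
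This proves the claim.

For Theorem 3.1, the conditions on the weights fail only if $\mathcal B_h$ contains fewer than $k$ subjects. By Chernoff, this has probability at most $e^{-n\mathbb P_X(\mathcal B_h)/8}$, as in Chaudhuri & Dasgupta (2014). For Theorem 3.5, they fail only if $\sum_iw_i<n\mu_h/2$, which has probability at most $e^{-n\mu_h/8}$. ∎

### B.1 Proof of Lemma B.1

Splitting into the cases $T_i<s$ and $T_i\ge s$ shows that
$$\pi_i(s)-\xi_i=\zeta_i:=\frac{w_i\mathbf 1\{Y_i\ge s\}}{W(s)}-\frac{w_i\delta_i\mathbf 1\{s\le Y_i\le t\}}{W(Y_i\wedge\tau)}.\tag{5}$$
Thus $\widetilde F_s(t)=1-\sum_i\zeta_i$.

Let $t_1<\dots<t_J$ be the death times in the product defining $\widehat S_w(t)$, and let $q_1,\dots,q_J$ be its factors. Set $t_0=0$ and $v_j=\sum_iw_i\mathbf 1\{Y_i\ge t_j\}/W(t_j)$. By (5),
$$\widetilde F_{t_0}(t)=\sum_{l\ge1}v_l(1-q_l),\qquad\widetilde F_{t_j}(t)=1-v_j+\sum_{l\ge j}v_l(1-q_l)\quad(j\ge1).$$
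Put $Q_j=\prod_{l>j}q_l$ and $\beta_0=Q_0$. For $j\ge1$, put $\beta_j=Q_j-Q_{j-1}=(1-q_j)Q_j$. Then $\beta_j\ge0$ and $\sum_{j\le l}\beta_j=Q_l$, so the $\beta_j$ sum to $Q_J=1$. Finally,
$$\sum_{j\ge0}\beta_j\widetilde F_{t_j}(t)=\sum_{j\ge1}\beta_j(1-v_j)+\sum_{l\ge1}v_l(1-q_l)Q_l=\sum_{j\ge1}\beta_j=1-\widehat S_w(t).\qquad∎$$

### B.2 Proof of Lemma B.2

Let $\Delta_i=F_i-F$. Since $\sum_i\pi_i=1$,
$$\mathbb E_*\widetilde F_s(t)-F(t)=\sum_i\int_{[0,t]}\pi_i(u\vee s)\,d\Delta_i(u).\tag{6}$$
Under B4, the absolute value is at most $h^\alpha\int\sum_i\pi_i(u\vee s)\,d\nu(u)\le\lambda h^\alpha$.

Under B3, let $u_1<\dots<u_R$ be the distinct censoring times in $[s,t)$, and let $u_{R+1}=t$. The vector $\pi(u\vee s)$ equals $\pi(u_1)$ on $[0,u_1]$ and $\pi(u_{l+1})$ on $(u_l,u_{l+1}]$. Summation by parts turns (6) into
$$\sum_i\pi_i(t)\Delta_i(t)+\sum_{l=1}^R\sum_i\big(\pi_i(u_l)-\pi_i(u_{l+1})\big)\Delta_i(u_l).$$
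The vector $\pi(u_{l+1})$ is $\pi(u_l)$ conditioned on a set of probability $W(u_{l+1})/W(u_l)$. Hence
$$\sum_i|\pi_i(u_l)-\pi_i(u_{l+1})|=2\Big(1-\frac{W(u_{l+1})}{W(u_l)}\Big)\le2\log\frac{W(u_l)}{W(u_{l+1})}.$$
The logarithms telescope. So (6) is at most $\lambda h^\alpha(1+2\log(W(0)/W))\le b$ in absolute value. ∎

### B.3 Proof of Lemma B.3

We first show that
$$\sum_i\frac{w_i^2}{W(C_i\wedge\tau)^2}\le\frac2W.\tag{7}$$
Use $w_i^2\le w_i$. Subjects with $C_i\ge\tau$ contribute at most $1/W$. List the others by decreasing $C_i$. Then $W(C_i)$ is at least $W$ plus the cumulative weight up to and including $i$. These subjects therefore contribute at most $\int_W^\infty z^{-2}dz=1/W$, proving (7).

Since $0\le\xi_i\le w_i/W(C_i\wedge\tau)$, inequality (7) gives the variance bound $1/(2W)$.

For the other bound, let $\phi(u)=W/W(u\vee s)$ for $u\le t$, and $\phi(u)=0$ for $u>t$. Then $0\le\phi\le1$. Its nonempty superlevel sets have the form $[0,t]$ or $(v,t]$ with $s\le v<t$. Put $y=\int\phi\,dF$. Integrating Lemma B.2 and B3 over the levels of $\phi$ gives
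$$\sum_i\int\pi_i(u\vee s)\phi(u)\,dF_i(u)\le y+2b,\qquad\int\phi\,dF_i\ge z:=(y-2b)_+\quad\text{if }w_i>0.$$
Write $W\xi_i=w_i\chi_i$, where $\chi_i=\mathbf 1\{C_i\ge T_i\vee s\}\phi(T_i)$. The first inequality says that $\sum_iw_i\mathbb E_*\chi_i^2\le W(y+2b)$. The second says that $\mathbb E_*\chi_i\ge z$ when $w_i>0$ and $C_i\ge\tau$. Therefore
$$W^2\,\mathrm{Var}_*\widetilde F_s(t)\le\sum_iw_i\mathrm{Var}_*\chi_i\le W(y+2b-z^2)\le W(z-z^2+4b)\le W\big(\tfrac14+4b\big).\qquad∎$$

### B.4 Proof of Lemma B.4

By symmetrization, $\mathbb E_*Z\le2\,\mathbb E_*\sup_{s,t}|\sum_i\sigma_i\zeta_i|$. Fix the data and sort the subjects by $Y_i$. Let $c_i=w_i/W(Y_i\wedge\tau)$. Since $Y_i\le C_i$, inequality (7) gives $\sum_ic_i^2\le2/W$.

Consider the walks started at 0 with steps $\sigma_ic_i$ and $\sigma_i\delta_ic_i$. Let $D$ and $D'$ be their ranges (maximum minus minimum). Lévy's inequality for a symmetric walk $(G_j)_{j\le n}$ states that $\mathbb P(\max_jG_j\ge z)\le\mathbb P(|G_n|\ge z)$ for $z>0$. Hence $\mathbb ED$ and $\mathbb ED'$ are each at most $2\sqrt{2/W}$.

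The second term of (5) contributes a sum of consecutive steps of the second walk, which is at most $D'$ in absolute value. The first term contributes $\sum_i\sigma_ic_ig(Y_i)$, where
$$g(y)=\mathbf 1\{y\ge s\}\,W(y\wedge\tau)/W(s).$$
This function takes values in $[0,1]$, and its superlevel sets are intervals. Integrating over its levels bounds the contribution by $D$. Thus $\mathbb E_*Z\le2\,\mathbb E_*(D+D')\le8\sqrt{2/W}$. ∎

## C. Proof of Theorem 3.2

**Coin models.** For measurable $f:\mathcal X\to[-\frac14,\frac14]$, define a model $P_f$ as follows, given $X=x'$.

- $T$ is uniform on $[\tau/2,\tau]$ with probability $\frac12-f(x')$, and uniform on $[2\tau,3\tau]$ otherwise.
- $C$ is uniform on $[3\tau,4\tau]$ with probability $\theta$, and uniform on $[0,\tau/2]$ otherwise.

Then B2 holds and $S(\tau|x')=\frac12+f(x')$. If $|f(x')-f(x)|\le\lambda\rho(x,x')^\alpha$, then B4 holds with $\nu$ uniform on $[\tau/2,\tau]$.

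An observation reveals a coin with bias $\frac12+f(X)$ with probability $\theta$, and otherwise carries no information on $f$. The Bernoulli divergence has second derivative $1/(z(1-z))$ in its first argument $z$. So if $|f|,|f'|\le e_0\le\frac14$, the laws of one observation satisfy
$$\mathrm{KL}(P_f\|P_{f'})\le\frac{2\theta\,\mathbb E(f-f')^2(X)}{1-4e_0^2},\qquad\mathbb E_{P_f}\Big(\log\frac{dP_f}{dP_{f'}}\Big)^2\le16\,\theta\,\mathbb E(f-f')^2(X).\tag{8}$$
The second bound holds because $\log$ is 4-Lipschitz on $[\frac14,\frac34]$.

**The class B4.** Let $f=(3\varepsilon-\lambda\rho(x,\cdot)^\alpha)_+$ and $r=(3\varepsilon/\lambda)^{1/\alpha}$. The values of $S(\tau)$ under $P_f$ and $P_0$ differ by $3\varepsilon$. The estimator thus yields a test with both error probabilities at most $\gamma$. By (8), $\mathrm{KL}(P_f\|P_0)\le24\theta\varepsilon^2\mathbb P_X(\mathcal B_r)$. Bretagnolle-Huber now gives (3), as $r\le h$.

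This argument also covers B3 when $\theta>1/3$, since then $L<5\lambda$.

**The class B3 with $\theta\le1/3$.** Pooling two populations can move the Kaplan-Meier limit outside the range of their survival curves; see Bladt et al. (2026, Section 3.2). We accumulate such an effect over $J$ stages and hide the population labels. Set
$$J=\lfloor\log_3(1/\theta)\rfloor,\qquad a=1-\frac1{4J},\qquad\eta=\frac{10\varepsilon}J\le\frac1{4J},\qquad r=(\eta/\lambda)^{1/\alpha}.$$
Since $1+2\log(2/\theta)\le1+2\log2+2(J+1)\log3\le7J$, we have $r\le h$.

Choose times $0<u_1<c_1<u_1'<\dots<u_J<c_J<u_J'<\tau$. Survival times take the values $u_j$, $u_j'$, or $2\tau$. Censoring times take the values $c_j$ or $\tau$. The table specifies distributions by the probability of passing each time, given that it is reached. A *type* is a vector $\omega\in\{-1,1\}^J$.

| | $T$ passes $u_j$ | $C$ passes $c_j$ | $T$ passes $u_j'$ |
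|---|---|---|---|
| type $\omega$ | $a(1+\omega_j\eta)$ | $1$ if $\omega_j=1$, else $1/3$ | $a/(1+\omega_j\eta)$ |
| pair $(F^0,G^0)$ | $a$ | $(2+\eta)/3$ | $a/(1+\eta/2)$ |
| $F^1$ | $a$ | not used | $a$ |

All entries lie in $[0,1]$. We need three facts.

1. Each type's survival CDF is within $\eta$ of $F^1$, because the perturbation at $u_j$ is undone at $u_j'$. Each censoring distribution in the table has $\mathbb P(C\ge\tau)\ge3^{-J}\ge\theta$.

2. A uniformly random type gives the same law of $(Y,\delta)$ as $(F^0,G^0)$. Indeed, being at risk at $u_j$ is independent of $\omega_j$. The probabilities of then passing one, two, and all three times of stage $j$ are $a$, $a(2+\eta)/3$, and $2a^2/3$ in both cases. Also, $Y$ determines $\delta$.

3. The distributions $F^0$ and $F^1$ are separated but have small divergence. Since $a^{2J}\ge\frac12$,
$$F^0(\tau)-F^1(\tau)=a^{2J}\big(1-(1+\eta/2)^{-J}\big)\ge\frac12\cdot\frac{5\varepsilon}{1+5\varepsilon}>2\varepsilon .$$
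The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(F^0\|F^1)\le J\,\frac{(a\eta/2)^2}{a(1-a)}\le100\varepsilon^2 .$$

We now define two hypotheses. In both, a subject inside $\mathcal B_r$ has $C=\tau$ with probability $\theta$, and $C=0$ otherwise.

- Under the null, $T\sim F^0$ everywhere, and $C\sim G^0$ outside $\mathcal B_r$.
- Under the alternative, $T\sim F^1$ inside $\mathcal B_r$. We partition the complement into finitely many Borel cells of mass at most $\kappa$, which is possible because $\mathbb P_X$ is atomless. Each cell receives an independent uniform type.

By fact 1, the null and every realization of the alternative satisfy B2 and B3.

Let $\bar P$ be the observation law obtained by instead giving each subject outside $\mathcal B_r$ a fresh uniform type. The sample can be coupled to $\bar P^{\otimes n}$ unless two subjects share a cell, which has probability at most $n^2\kappa$. Letting $\kappa\to0$, the estimator misses $1-F^1(\tau)$ by more than $\varepsilon$ with probability at most $\gamma$ under $\bar P^{\otimes n}$.

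By fact 2, the null and $\bar P$ agree outside $\mathcal B_r$. By fact 3, their divergence is at most $100\theta\varepsilon^2\mathbb P_X(\mathcal B_r)$, and the estimator tests between them with both errors at most $\gamma$. Bretagnolle-Huber gives (3). ∎

## D. Proof of Theorem 3.3(a), (b) and Theorem 3.4

A union bound over $n$ would cost $\log n$. We instead apply (4) to a whole dyadic block of sample sizes.

A *configuration* $\mathsf c=(n,k,M,a)$ is a shell estimator on the first $n$ subjects, with $k\ge(\log n)^2$, $Mk\le n$, and $M\le2+\ell_n^{1/4}$. For $N$ a power of two, *group* $(j,N)$ consists of the configurations with $2^j\le n<2^{j+1}$ and $N/2<Mk\le N$. For each $j$, at most $j+2$ groups are nonempty. Within them, $\ell_n\sim\log j$.

Let $W_m$ and $\widetilde F^{(m)}$ be the quantities of Appendix A for shell $m$. Define
$$v(\mathsf c)^2=\sum_m\frac{a_m^2}{W_m},\qquad Z(\mathsf c)=\sup_{s_1,\dots,s_M\le t\le\tau}\Big|\sum_ma_m\big(\widetilde F^{(m)}_{s_m}(t)-\mathbb E_*\widetilde F^{(m)}_{s_m}(t)\big)\Big|.$$

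Almost every design has the following two properties.

**(D1)** *Uniformly over configurations and shells, $W_m\ge(1-o(1))\theta k$ as $n\to\infty$.*

For fixed $\eta$, the probability that some shell at sample size $n$ has $W_m<(1-\eta)\theta k$ is at most $n^2e^{-\eta^2\theta(\log n)^2/2}$. This is summable, so Borel-Cantelli applies.

**(D2)** *For all large $j$, each nonempty group $(j,N)$ uses at most $3N$ subjects in total.*

At most $N$ of the first $2^j$ subjects are used. A later subject $i$ is used only if it ranks at most $N$ among the first $i$. These sequential ranks are independent and uniform, so the number of such $i$ is a sum of independent indicators with mean at most $N$. It exceeds $2N$ with probability at most $e^{-N/3}$. Since $N\ge(j\log2)^2$, this is summable over groups.

Fix such a design. Let $r_{n,i}$ be the distance from $x$ to the $i$-th nearest of the first $n$ subjects. For large $n$, Lemmas B.1 and B.2 give
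$$\|\widehat S^{\rm shell}-S\|\le L\sum_ma_mr_{n,mk}^\alpha+Z(\mathsf c).\tag{9}$$

**Lemma D.1.** *Fix $u,V>0$. Let $\mathcal C$ be a finite subset of group $(j,N)$. Suppose that for each $\mathsf c\in\mathcal C$, every sum in the definition of $Z(\mathsf c)$ has conditional variance at most $Vv(\mathsf c)^2$. Then, uniformly in $N$ and $\mathcal C$,*
$$\mathbb P_*\Big(\max_{\mathsf c\in\mathcal C}\frac{Z(\mathsf c)}{v(\mathsf c)}>u\sqrt{\log j}\Big)\le j^{-u^2/(2V)+o(1)} .$$

*Proof.* Call the maximum $Z^*$. The shells of a configuration are disjoint. So each subject's normalized centered summand is bounded by $a_m/(W_mv)\le W_m^{-1/2}=O(1/j)$.

To bound $\mathbb E_*Z^*$, symmetrize using (5). Represent each subject used by the group as the point $(i,\mathrm{rank}_i,Y_i,\delta_i)\in\mathbb R^4$, with ranks taken among the first $2^{j+1}$ subjects. Let $\Gamma$ be the largest absolute sum of signs over a box. By (D2) and the VC bound, $\mathbb E_*\Gamma\le C_0\sqrt{3N}$.

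Every shell is cut out by intervals in the first two coordinates. Within shell $m$, each of the two terms of (5) is a function of $Y_i$, possibly multiplied by $\delta_i$. That function has values in $[0,1/W_m]$, and its superlevel sets are intervals. Integrating over levels, the shell's symmetrized sum is at most $2\Gamma/W_m$ in absolute value.

By Cauchy-Schwarz and (D1), for large $j$,
$$\frac1v\sum_m\frac{a_m}{W_m}\le\Big(\sum_m\frac1{W_m}\Big)^{1/2}\le\sqrt{\frac{2M}{\theta k}}\le\frac{2M}{\sqrt{\theta N}} .$$
Hence $\mathbb E_*Z^*=O((\log j)^{1/4})$. Apply (4) with $U=O(1/j)$ and $z=u\sqrt{\log j}-\mathbb E_*Z^*$. ∎

**Proof of Theorem 3.3(a), (b).** Let $\mathsf c_n$ be the stated configuration. Put $c=1$ and $M_n=1$ in (a), and $c=c_*$ in (b). Then
$$M_nk_n\sim\frac{c^{d/\alpha}\ell_n}{\theta\psi_n^2}=np\Big(\frac{c\psi_n}L\Big)^{d/\alpha}.\tag{10}$$
Also $\sum_ma_m(m/M_n)^{\alpha/d}\to B$ and $M_n\sum_ma_m^2\to A$, for constants $A,B$ computed below.

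*Bias.* Fix $\eta>0$. For large $n$ and all $m\le M_n$, the ball of radius $((1+\eta)mk_n/(np))^{1/d}$ contains at least $(1+\eta/2)mk_n$ subjects in expectation. Since $k_n$ grows polynomially, Chernoff and Borel-Cantelli show that almost surely each such ball eventually contains $mk_n$ subjects. By (10), the first term of (9) is at most $(cB+o(1))\psi_n$.

*Fluctuation.* The radii tend to zero and the shells are conditionally independent. So by Lemma B.3, any $V>1/4$ eventually meets the condition of Lemma D.1. By (10), the $\mathsf c_n$ in a dyadic block lie in a bounded number of groups. Given $u>1/\sqrt2$, choose $V\in(1/4,u^2/2)$. The bound of Lemma D.1 is then summable in $j$, so almost surely
$$Z(\mathsf c_n)\le\big(1/\sqrt2+o(1)\big)\,v(\mathsf c_n)\sqrt{\ell_n}.$$
By (D1) and (10), $v(\mathsf c_n)^2\ell_n\le(A+o(1))c^{-d/\alpha}\psi_n^2$. Altogether,
$$\limsup_{n\to\infty}\|\widehat S^{\rm shell}-S\|/\psi_n\le cB+c^{-d/(2\alpha)}\sqrt{A/2}.\tag{11}$$

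In (a), $A=B=c=1$, which gives the claim. In (b), define $I_q=\int_0^1(1-y^{\alpha/d})^q\,dy$. Riemann sums give $B=1-I_2/I_1$ and $A=I_2/I_1^2$. Moreover,
$$I_2=\frac{2\alpha^2}{(\alpha+d)(2\alpha+d)},\qquad c_*^{2+d/\alpha}=\frac1{2I_2}.$$
Thus $c_*^{-d/(2\alpha)}=c_*\sqrt{2I_2}$. The right side of (11) equals $c_*(1-I_2/I_1)+c_*I_2/I_1=c_*$. ∎

**Proof of Theorem 3.4.** Apply Lemma D.1 to all configurations with $M=1$ in each group. Take $V=1/2$, which Lemma B.3 permits, and $u=3/2$. The resulting bound $(j+2)j^{-9/4+o(1)}$ is summable. Since $R_k\le W_1$, inequality (9) shows that almost surely, for large $n$ and every candidate $k$,
$$\|\widehat S^{k\text{-NN}}-S\|\le b_k+\mathrm{pen}(k),\qquad b_k:=Lr_{n,k}^\alpha .$$
Here $b_k$ is nondecreasing and $\mathrm{pen}(k)$ is nonincreasing. It follows that $\mathrm{crit}(k)\le2(b_k+\mathrm{pen}(k))$.

By the definition of $\mathrm{crit}$, any two candidates satisfy $\|\widehat S^{k\text{-NN}}-\widehat S^{k'\text{-NN}}\|\le\mathrm{crit}(k)+\mathrm{crit}(k')$. Since $\widehat k$ minimizes $\mathrm{crit}$, every candidate $k$ satisfies
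$$\|\widehat S^{\widehat k\text{-NN}}-S\|\le2\,\mathrm{crit}(k)+b_k+\mathrm{pen}(k)\le5\big(b_k+\mathrm{pen}(k)\big).$$
Take $k=k_n$ from Theorem 3.3(a). We showed above that $b_{k_n}\le(1+o(1))\psi_n$. The added assumption and the argument for (D1) give $R_{k_n}\ge(1-o(1))\theta k_n$. So $k_n$ is eventually a candidate, and $\mathrm{pen}(k_n)\le(2+o(1))\psi_n$. ∎

## E. Proof of Theorem 3.3(c)

We place one random sign at each of infinitely many scales around $x$. We then change measure on disjoint first-error events, in the spirit of the sequential testing bound of Farrell (1964).

**Construction.** Let $\kappa=(c/c_*)^{2+d/\alpha}<1$, $n_j=j!$, and $e_j=c\psi_{n_j}$. Then $e_{j+1}/e_j\to0$ and $\ell_{n_j}\sim\log j$. Choose $j_0$ so large that $e_j$ decreases for $j\ge j_0$, that $e_{j_0}\le\frac14$, and that
$$\kappa':=\frac\kappa{1-4e_{j_0}^2}<1 .$$
For $\omega_j\in\{-1,0,1\}$, define
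$$g_j(x')=\big(e_j-\max\{\lambda\rho(x,x')^\alpha,\,e_{j+1}\}\big)_+,\qquad f_\omega=\sum_{j\ge j_0}\omega_jg_j .$$
As functions of $z=\lambda\rho(x,x')^\alpha$, the $g_j$ vary on the nonoverlapping intervals $[e_{j+1},e_j]$. So $f_\omega$ is 1-Lipschitz in $z$ and bounded by $e_{j_0}$. Each coin model $P_{f_\omega}$ therefore satisfies B2 and B4. If $\alpha\le1$, then $f_\omega$ is also Hölder between all pairs of points. This justifies the remark after Theorem 3.3, with $\lambda_T=2\lambda/\tau$.

The mass assumption gives
$$\mathbb Eg_j^2(X)\le\int_0^{e_j}2(e_j-z)\,\mathbb P\big(\lambda\rho(x,X)^\alpha\le z\big)\,dz\le(1+o(1))\,I_2\,p\,\lambda^{-d/\alpha}e_j^{2+d/\alpha}.$$
Consequently,
$$2\theta n_j\,\mathbb Eg_j^2(X)\le(\kappa+o(1))\log j.\tag{12}$$

**Error events.** Under $\mathbb P$, draw the $\omega_j$ as independent uniform signs, and then draw the data from $P_{f_\omega}$. Put
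$$s_j=\tfrac12+\sum_{l=j_0}^j\omega_lg_l(x),\qquad E_j=\big\{|\widehat S_{n_j}(\tau)-s_j|\ge g_j(x)\big\}.$$
We have $g_j(x)=e_j-e_{j+1}$ and $|S(\tau)-s_j|\le e_{j+1}$. On $E_j$, the estimation error is therefore at least $e_j-2e_{j+1}=(c-o(1))\psi_{n_j}$. By Fubini's theorem, it suffices to show that $\mathbb P$-almost surely infinitely many $E_j$ occur.

Suppose not. Then $q:=\mathbb P(\bigcap_{j\ge J}E_j^c)>0$ for some $J\ge j_0$. For $j>J$, set
$$A_j=\bigcap_{J\le l<j}E_l^c,\qquad D_j=A_j\cap E_j .$$
The events $D_j$ are disjoint, and $\mathbb P(A_j)\ge q$.

**Change of measure.** Define a law $\mathbb Q_j$ for $\omega$ and the first $n_j$ observations. It draws $\omega$ as before, but generates the observations as if $\omega_j$ were 0. We make three observations.

1. The event $A_j$ depends only on $(\omega_l)_{l<j}$ and the first $n_{j-1}=n_j/j$ observations. By (8) and (12), the divergence between $\mathbb Q_j$ and $\mathbb P$ on these variables is $O(\log j/j)$. Pinsker's inequality gives $\mathbb Q_j(A_j)\ge q-o(1)$.

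2. Under $\mathbb Q_j$, the sign $\omega_j$ is independent of the observations and the other signs. Its two values give values of $s_j$ that are $2g_j(x)$ apart, so at least one of them makes $E_j$ occur. Hence $\mathbb Q_j(D_j)\ge q/2-o(1)$.

3. Under $\mathbb Q_j$ and given $\omega$, the variable $\log(d\mathbb Q_j/d\mathbb P)$ is a sum of $n_j$ i.i.d. terms. By (8) and (12), its mean is at most $(\kappa'+o(1))\log j$ and its variance is $O(\log j)$, uniformly in $\omega$. Chebyshev's inequality gives $\mathbb Q_j(d\mathbb Q_j/d\mathbb P>j)\to0$.

Combining these,
$$\mathbb P(D_j)\ge\frac1j\,\mathbb Q_j\Big(D_j\cap\Big\{\frac{d\mathbb Q_j}{d\mathbb P}\le j\Big\}\Big)\ge\frac{q/2-o(1)}j .$$
So $\sum_j\mathbb P(D_j)=\infty$, which is impossible for disjoint events. ∎
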